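# Three-level demands overstate the worst-case operating profit by at most a factor of two in robust facility location

Claude

*Autonomous unpublished manuscript*

**Keywords:** *Two-stage Robustness, Interval Uncertainty, Location Problem, Randomized Rounding*

## 1 Introduction

### 1.1 Problem statement

Robust models often describe each demand by an interval and then compute with only a few points of that interval. Lefebvre, Malaguti and Monaci [6] do so for a capacitated Facility Location Problem (FLP) in which a client pays only if its entire demand is delivered. In the spirit of [2], they let at most Γ demands move within their intervals, and they assume that in the worst case each of these demands sits at an endpoint. Every client then has three demand levels, and their reformulation is built on this finite set.

In this paper, we ask what this assumption costs. It can fail, because a demand strictly between two levels may be just large enough to force another client out. Since such conflicts can involve many clients and sites, one might expect the error to grow with the network. We show that it does not. For every design, the three-level model overstates the worst-case *operating profit* (revenue minus transportation cost) by a factor of at most 2, and this factor is best possible.

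We keep the notation of [6]. Each site $i\in V_1$ has a setup cost $f_i\ge 0$ and a capacity $q_i\ge0$. Each client $j\in V_2$ pays $p_j\ge 0$ per unit if it is entirely served, and may be supplied from several sites. Shipping one unit from $i$ to $j$ costs $t_{ij}\ge0$; no metric assumption is made. The demand of $j$ lies in $[\bar d_j-\tilde d_j,\bar d_j+\tilde d_j]$, where $0\le\tilde d_j<\bar d_j$. We write $\delta=\max_j\tilde d_j/\bar d_j$ for the largest relative deviation.

### 1.2 Two-stage robust modeling

Let $x\in X=\{0,1\}^{V_1}$ indicate the open facilities. A *plan* is a matrix $S\in\mathbb R_+^{V_1\times V_2}$ with $\sum_j s_{ij}\le q_ix_i$ for all $i$. Its column for client $j$ is denoted by $s_j$. For $a\in\mathbb R_+^{V_1}$ and $A\subseteq V_1$, we write $a(A)=\sum_{i\in A}a_i$ and $|a|=a(V_1)$.

Given a demand vector $d$, a plan is *$d$-exact* if $|s_j|\in\{0,d_j\}$ for all $j$. The operating profit is

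$$Q(x,d)=\max\{\Pi(S): S\text{ is a }d\text{-exact plan}\},\qquad \Pi(S)=\sum_{i\in V_1}\sum_{j\in V_2}(p_j-t_{ij})s_{ij}. \tag{1}$$

We compare the *interval set* $U^I$ with the *three-level set* $U$ of [6]:

$$U^I=\{d:\ |d_j-\bar d_j|\le\tilde d_j\text{ for all }j,\text{ and }d_j\ne\bar d_j\text{ for at most }\Gamma\text{ clients}\}, \tag{2}$$

$$U=\{d\in U^I:\ d_j\in\{\bar d_j-\tilde d_j,\ \bar d_j,\ \bar d_j+\tilde d_j\}\text{ for all }j\}. \tag{3}$$

The corresponding worst-case operating profits are

$$W(x)=\min_{d\in U}Q(x,d),\qquad W^I(x)=\inf_{d\in U^I}Q(x,d). \tag{4}$$

Up to a change of sign, the problem of [6] is $\max_{x\in X}\{W(x)-f^\top x\}$.

For linear continuous recourse with right-hand side uncertainty, convexity places a worst case at an extreme point, and exact methods rely on this [12]. The extension to mixed-integer recourse in [13] handles polytopes when the recourse value is quasi-convex. In general that value is discontinuous and the worst case need not be attained; see [11] for a discussion. The methods of [6, 7, 10] (see also [8]) start from a discrete set. We are not aware of an earlier constant bound on the error made by passing from (2) to (3).

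Our main result is that, for every instance, every Γ and every $x\in X$,

$$W^I(x)\le W(x)\le\rho\,W^I(x),\qquad \rho=\min\Big\{2,\ \frac1{1-\delta}\Big\}, \tag{5}$$

and that ρ is best possible for every $\delta\in(0,1)$. The bound $1/(1-\delta)$ is elementary, and a single very uncertain client makes it large. Our contribution is the bound 2. It follows from a rounding theorem for transportation plans, and it has no analogue for general packing constraints, where the worst ratio is logarithmic in the number of clients.

The next sub-section gives an example. In Section 2, we prove (5) and derive a rule for choosing designs which never lose money on $U^I$. Section 3 shows that the bound is tight and where it stops holding.

**Remark 1.** *In [6], a client may receive more than it pays for. As $t_{ij}\ge0$, any surplus can be removed without loss, so the optimal wait-and-see profit there equals (1).*

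### 1.3 A small example

Consider one site with capacity 250 and setup cost 300, no transportation costs, and $\Gamma=1$. Client 1 has a fixed demand of 200 and pays 1 per unit. Client 2 has a demand in $[50,150]$, with nominal value 100, and pays 4 per unit.

| Demand of client 2 | Clients served | Operating profit | Net profit |
|---|---|---|---|
| 50 (low) | 1 and 2 | 400 | 100 |
| 51 | 2 | 204 | −96 |
| 100 (nominal) | 2 | 400 | 100 |
| 150 (high) | 2 | 600 | 300 |

TAB. 1: Optimal reactions at the three levels and at one intermediate demand

The three-level model opens the facility and announces a net profit of at least 100. At a demand of 51, however, client 2 no longer fits beside client 1 and is too small to make up for it. The company then loses money. Hence no multiplicative guarantee holds for the net profit, which is why (5) concerns the operating profit. We return to setup costs in Corollary 1.

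## 2 Theoretical results

We fix $x\in X$ and let $c_i=q_ix_i$. All random objects are defined on finite probability spaces whose outcomes have positive probability. To *refine* such a space is to split its outcomes into finitely many parts, on which the variables already defined keep their values.

**Remark 2.** *Allowing partial service can increase the profit by an unbounded factor, so (5) does not follow from an integrality gap.*

*Proof.* Take $n\ge2$ clients with demand $n-1$ and price 1. For each pair of clients, open a site of capacity 1 with transportation cost 0 to these two clients and $n^2+1$ to the others. Partial service earns $\binom n2$. Entirely serving two or more clients requires at least one unit on expensive connections, which makes the profit negative. Thus $Q=n-1$, and the ratio is $n/2$. □

Our proof has two steps. We first mix optimal plans of three-level scenarios so that the deliveries are balanced around a given demand vector $d$. We then turn this mixture into a mixture of $d$-exact plans with half the mean.

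The first step is a fixed-point argument of the type used by Nash [9]. Fixed points have also been used to obtain constant factors in allocation problems [4].

**Lemma 1.** *Let $d\in\mathbb R_+^{V_2}$ and, for every $L\subseteq V_2$, let $v^L\in\mathbb R_+^{V_2}$ satisfy $v^L_j\le d_j$ for all $j\in L$. Then there is a random set $L$ such that, for every $j$, we have $\mathbb E[v_j^L]\le d_j$, with equality unless $\mathbb P(j\in L)=0$.*

*Proof.* For $\pi\in[0,1]^{V_2}$, put each $j$ in $L$ independently with probability $\pi_j$, and let $g(\pi)=\mathbb E[v^L]-d$. The map sending π to the projection of $\pi+g(\pi)$ onto the cube is continuous. By Brouwer's theorem, it has a fixed point π.

At this point, $g_j(\pi)\le0$ if $\pi_j=0$, and $g_j(\pi)=0$ if $0<\pi_j<1$. If $\pi_j=1$, then $g_j(\pi)\ge0$. In this last case $j$ always belongs to $L$, so the hypothesis also gives $g_j(\pi)\le0$. □

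The second step treats one client at a time. As in the factor-1/2 schemes of [1, 5], we keep half of every resource unused on average. We also use the standard fact that a convex decomposition can be certified against all linear objectives; see [3]. The additional difficulty is that a client must find its whole demand in one outcome, while the capacities left at different sites may be arbitrarily correlated.

The next lemma resolves this difficulty. In it, $a$ is the current shipment to a client with demand $D$, and $r$ is the capacity left by the other clients.

**Lemma 2.** *Let $D>0$, let $a$ and $r$ be random vectors with $0\le a\le r\le c$, and let $m=\mathbb E[a]$. Assume that*

$$\mathbb E[r]\ge c/2+m\qquad\text{and}\qquad |m|\le D/2, \tag{6}$$

*and that one of the following conditions holds:*

*(A) $|m|=D/2$;*

*(B) in every outcome, either $|a|\in\{0,D\}$, or $|a|>D$ and $a\le c/2$.*

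*Then, on a refinement of the probability space, there is a random vector $b$ such that $0\le b\le r$, $|b|\in\{0,D\}$ and $\mathbb E[b]=m$.*

*Proof.* For each outcome ω, let $B_\omega$ be the set of vectors $b$ with $|b|\in\{0,D\}$ which lie between 0 and the value of $r$ at ω. The attainable means form the compact convex set $\sum_\omega\mathbb P(\omega)\operatorname{conv}(B_\omega)$. By the separation theorem, it suffices to find, for each $w\in\mathbb R^{V_1}$, a random vector $b$ with $0\le b\le r$, $|b|\in\{0,D\}$ and $w^\top\mathbb E[b]\ge w^\top m$.

*Choosing when to serve the client.* Number the sites so that $w_1\ge\dots\ge w_N$, and let $A_k=\{1,\dots,k\}$. Let τ be the smallest $k$ with $r(A_k)\ge D$, with $\tau=\infty$ if there is none. Set $\eta=|m|/D\le1/2$.

Fix one of the conditions (A), (B) which holds. Let $G_0$ be the empty event under (A), and the event $\{a\ne0\}$ under (B). Since $|a|\ge D$ on $G_0$, we have $\mathbb P(G_0)\le\eta$. Extend $G_0$ to an event $G$ of probability exactly η by adding outcomes in non-decreasing order of τ, splitting the last one if needed. Every value of τ on $G\setminus G_0$ is then at most every value of τ outside $G$.

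We claim that

$$\Phi_k:=\mathbb E\big[\mathbf 1_G\min\{D,r(A_k)\}\big]\ge m(A_k)\qquad(k=1,\dots,N). \tag{7}$$

Fix $k$ and write $A=A_k$, $u=c(A)$ and $\mu=m(A)$. Note that $\mu\le\eta D\le D/2$.

*Case 1: $\tau\le k$ everywhere on $G\setminus G_0$.* Under (A), we get $\Phi_k=\eta D\ge\mu$. Under (B), the inequalities $|a|\ge D$ and $a(A)\le|a|$ give, on $G_0$,

$$\min\{D,r(A)\}\ge\min\{D,a(A)\}\ge D+a(A)-|a|.$$

Since $a=0$ outside $G_0$, it follows that $\Phi_k\ge D\,\mathbb P(G)+\mu-|m|=\mu$.

*Case 2: $\tau>k$ somewhere on $G\setminus G_0$.* Then $\tau>k$ everywhere outside $G$, so $r(A)\le\min\{u,D\}$ there. Summing the first inequality of (6) over $A$, we obtain

$$\mathbb E[\mathbf 1_G\,r(A)]\ge u/2+\mu-(1-\eta)\min\{u,D\}. \tag{8}$$

Moreover, if $u>D$, then $\min\{D,r(A)\}\ge(D/u)\,r(A)$, because $r(A)\le u$. There are four sub-cases.

- (A) holds and $u\le D$. Then $\Phi_k$ equals the left-hand side of (8). As $\eta=1/2$, the right-hand side equals μ.

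- (A) holds and $u>D$. Then (8) gives
$$\Phi_k\ge\frac Du\Big(\frac u2+\mu-\frac D2\Big)=\mu+\Big(1-\frac Du\Big)\Big(\frac D2-\mu\Big)\ge\mu.$$

- (B) holds and $u\le2D$. In every outcome, $|a|\le D$ or $a(A)\le u/2\le D$. Hence $\min\{D,r(A)\}\ge a(A)$, and $\Phi_k\ge\mathbb E[\mathbf 1_{G_0}a(A)]=\mu$.

- (B) holds and $u>2D$. Using $\eta D\ge\mu$ in (8), we get
$$\Phi_k\ge\frac Du\Big(\frac u2+2\mu-D\Big)=\mu+\Big(1-\frac{2D}u\Big)\Big(\frac D2-\mu\Big)\ge\mu.$$

This proves (7).

*Choosing the shipment.* On $G$, fill the demand from sites $1,2,\dots$ in this order, and ship nothing outside $G$. That is, define $b$ by $b(A_k)=\mathbf 1_G\min\{D,r(A_k)\}$ for all $k$. Then $0\le b\le r$ and $|b|\le D\mathbf 1_G$.

For $k=N$, inequality (7) reads $\mathbb E|b|\ge|m|=D\,\mathbb P(G)$. Therefore $|b|=D\mathbf 1_G$ in every outcome, and $\Phi_N=|m|$. Summation by parts now yields

$$w^\top(\mathbb E[b]-m)=\sum_{k=1}^{N-1}(w_k-w_{k+1})\big(\Phi_k-m(A_k)\big)\ge0.\qquad\square$$

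Given $d>0$, we call a random plan $S$ *$d$-balanced* if every client $j$ satisfies $\mathbb E|s_j|\le d_j$ and, whenever this inequality is strict, $|s_j|$ never lies in the open interval $(0,d_j)$. The following rounding theorem is the core of the paper.

**Theorem 1.** *If $S$ is a $d$-balanced random plan, then $\frac12\mathbb E[S]$ is a convex combination of $d$-exact plans.*

*Proof.* Let $M=\{j:\mathbb E|s_j|=d_j\}$. We define a random matrix $S'$ column by column.

- If $j\notin M$ and $d_j\le|s_j|\le2d_j$, let $s'_j=d_js_j/|s_j|$ with conditional probability $|s_j|/(2d_j)$, and let $s_j'=0$ otherwise.
- In all other cases, let $s'_j=s_j/2$.

Then $S'\le S$, so $S'$ is a plan, and $\mathbb E[S']=\frac12\mathbb E[S]$. With $a=s_j'$ and $D=d_j$, every $j\in M$ satisfies (A). Every $j\notin M$ satisfies (B): the second rule applies to it only when $s_j=0$ or $|s_j|>2d_j$, and in the latter case $|s'_j|>d_j$ and $s'_j\le c/2$.

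We now replace the columns of $S'$ one at a time, maintaining that $S'$ is a random plan with mean $\frac12\mathbb E[S]$. For client $j$, let $a=s_j'$, $m=\mathbb E[a]$ and $r=c-\sum_{k\ne j}s_k'$. Then $0\le a\le r\le c$, $|m|\le d_j/2$, and

$$\mathbb E[r]=c-\tfrac12\,\mathbb E\Big[\sum_k s_k\Big]+m\ge c/2+m.$$

Column $j$ has not yet been changed, so it still satisfies (A) or (B). Replace it by the vector $b$ given by Lemma 2. As $b\le r$ and $\mathbb E[b]=m$, the invariant is preserved. Once all columns have been replaced, $S'$ is $d$-exact in every outcome. □

Theorem 1 halves the mean shipment on every connection exactly. It therefore applies to Π whatever the signs of the margins $p_j-t_{ij}$. Together with Lemma 1, it gives an approximate extreme-point property for arbitrary boxes.

**Theorem 2.** *Let $0<d^-\le d\le d^+$. There is a vector $e$, with $e_j\in\{d_j^-,d_j^+\}$ for all $j$, such that $Q(x,e)\le2\,Q(x,d)$.*

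*Proof.* For $L\subseteq V_2$, let $e^L_j=d_j^-$ if $j\in L$ and $e_j^L=d_j^+$ otherwise. Let $S^L$ be an optimal $e^L$-exact plan. Lemma 1 applies to $v_j^L=|s_j^L|$ and provides a random set $L$.

If $\mathbb E|s_j^L|<d_j$, then $j$ never belongs to $L$, and so $|s_j^L|\in\{0,d_j^+\}$. Hence $S^L$ is $d$-balanced. Since Π is linear, Theorem 1 gives

$$Q(x,d)\ge\Pi\big(\tfrac12\mathbb E[S^L]\big)=\tfrac12\,\mathbb E\big[Q(x,e^L)\big]\ge\tfrac12\min_{L\subseteq V_2}Q(x,e^L).\qquad\square$$

We can now compare the two uncertainty sets.

**Theorem 3.** *For every instance, every Γ and every $x\in X$, we have $W^I(x)\le W(x)\le\rho\,W^I(x)$, where $\rho=\min\{2,1/(1-\delta)\}$.*

*Proof.* The first inequality follows from $U\subseteq U^I$. For the second, let $d\in U^I$.

Set $d_j^-=d_j^+=\bar d_j$ if $d_j=\bar d_j$, and $d_j^\pm=\bar d_j\pm\tilde d_j$ otherwise. Every vertex of this box belongs to $U$. Theorem 2 thus gives $W(x)\le2Q(x,d)$.

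Next, let $e_j=\bar d_j$ if $d_j\le\bar d_j$, and $e_j=\bar d_j+\tilde d_j$ otherwise. Then $e\in U$ and $1-\delta\le d_j/e_j\le1$. In an optimal $e$-exact plan, each column has non-negative profit, since it could otherwise be deleted. Multiplying each column $j$ by $d_j/e_j$ gives a $d$-exact plan, so $Q(x,d)\ge(1-\delta)Q(x,e)\ge(1-\delta)W(x)$.

Taking the infimum over $d$ concludes the proof. □

As a consequence, any exact method for the three-level problem can protect against interval demands, by changing only the setup costs. For $\theta>0$, let

$$z(\theta)=\max_{x\in X}\{W(x)-\theta f^\top x\},\qquad z^I=\max_{x\in X}\{W^I(x)-f^\top x\}. \tag{9}$$

**Corollary 1.** *Let $x^*$ attain $z(\rho)$. Then*

$$0\le z(\rho)/\rho\le W^I(x^*)-f^\top x^*\le z^I\le z(1). \tag{10}$$

*In particular, $x^*$ has non-negative net profit for every $d\in U^I$.*

*Proof.* Opening no facility shows that $z(\rho)\ge0$. By Theorem 3, $W^I(x^*)-f^\top x^*\ge W(x^*)/\rho-f^\top x^*=z(\rho)/\rho$. The remaining inequalities follow from (9) and $W^I\le W$. □

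## 3 Worst-case instances

In this section, we show that the constants above cannot be improved, and that two features of the model are needed for a constant bound.

**Tightness.** The example of Section 1.3 extends to every δ.

**Theorem 4.** *For every $\delta\in(0,1)$ and $\Gamma\ge1$, there is an instance with one site and two clients in which $W(x)=\rho\,W^I(x)>0$ when the site is open. Moreover, for every $0<\theta<\rho$, its setup cost can be chosen so that the design attaining $z(\theta)$ loses money for some $d\in U^I$.*

*Proof.* Take capacity $3-\delta$ and no transportation costs. Let $\bar d_1=2$, $\tilde d_1=0$, $p_1=(1-\delta)/2$, and let $\bar d_2=1$, $\tilde d_2=\delta$, $p_2=1$.

Each client always fits alone, and both fit together only if $d_2=1-\delta$. Hence $Q=2(1-\delta)$ if $d_2=1-\delta$, and $Q=d_2$ otherwise. This gives $W=\min\{2(1-\delta),1\}$ and $W^I=1-\delta$, whose ratio is ρ.

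For the second statement, choose a setup cost strictly between $W^I$ and $W/\theta$. □

**General packing constraints.** Lemma 2 uses the fact that a client can be supplied from any mix of sites. To see that this matters, replace the network by a polytope $P\subseteq\mathbb R^n_+$ of deliverable quantities, where $n=|V_2|$. We assume that $P$ is non-empty and *down-closed*, meaning that $0\le v'\le v\in P$ implies $v'\in P$. Let $d_J$ agree with $d$ on $J\subseteq V_2$ and be zero elsewhere, and set

$$Q(d)=\max\{p^\top d_J:\ J\subseteq V_2,\ d_J\in P\}. \tag{11}$$

Define $W$ and $W^I$ as in (4). The worst ratio now has order $\log n$.

**Theorem 5.** *In model (11), $W\le(2+4\lceil\log_2n\rceil)\,W^I$. For every integer $N\ge1$, there is an instance with $n=N^22^{N+1}$ and $\Gamma=n$ such that $W\ge N$ and $W^I\le8$.*

*Proof.* *Upper bound.* Let $d\in U^I$, and take $d^\pm$ as in the proof of Theorem 3 and $e^L$ as in the proof of Theorem 2. Apply Lemma 1 to optimal delivery vectors for the scenarios $e^L$. We obtain a random $v\in P$ with $p^\top\mathbb E[v]\ge W$ and $\mathbb E[v]\le d$. For $j$ outside $M=\{j:\mathbb E[v_j]=d_j\}$, we have $v_j\in\{0,d_j^+\}$.

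For $j\notin M$, let $\kappa_j=d_j^+/d_j\ge1$ and $\sigma_j=\mathbb P(v_j>0)$. Then $\mathbb E[v_j]=\kappa_j\sigma_jd_j$ and $\kappa_j\sigma_j\le1$. Clients with $\sigma_j=0$ contribute nothing to $p^\top\mathbb E[v]$. We cover the other clients by the following classes.

- The set $M$. As $d_M\le\mathbb E[v]\in P$, it contributes at most $Q(d)$.
- The set $J$ of clients $j\notin M$ with $\sigma_j>0$ and $\kappa_j\ge n$. For each of them, $n\,d_{\{j\}}\in P$. By convexity and since $0\in P$, we have $d_J\in P$. So $J$ contributes at most $Q(d)$.
- For each integer $0\le k<\lceil\log_2n\rceil$, the clients $j\notin M$ with $2^k\le\kappa_j<2^{k+1}$. The average of $2^k$ independent copies of $v$ lies in $P$. As $2^k\sigma_j\le1$, its $j$-th coordinate is at least $d_j$ with probability $1-(1-\sigma_j)^{2^k}\ge2^k\sigma_j/2\ge\kappa_j\sigma_j/4$. All clients for which this happens can be served together. So the class contributes at most $4Q(d)$.

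Summing these contributions and taking the infimum over $d$ proves the bound.

*Lower bound.* Take $N2^{N+1}$ groups, each with clients $k=1,\dots,N$. Client $k$ of each group has price $2^{-k}$, nominal demand $2^k$ and deviation $2^k-\frac12$. Let $h^g$ equal $2^{k+1}$ on client $k$ of group $g$, and zero on the other groups. Let $P$ be the set of non-negative vectors dominated by a convex combination of $\frac12\mathbf 1$ and the vectors $h^g$.

Consider a scenario in $U$. If some group has no client at its low level, serving this whole group is feasible and earns at least $N$. Otherwise, serving one low client in each group is feasible and earns at least $N2^{N+1}\cdot2^{-N}/2=N$. Thus $W\ge N$.

Now take $d=\mathbf 1\in U^I$, and suppose that $d_J\le\frac{\lambda_0}2\mathbf 1+\sum_g\lambda_gh^g$ for convex weights λ. If client $k$ of group $g$ belongs to $J$, then $\lambda_g2^{k+1}\ge1/2$, so its price is at most $4\lambda_g$. The prices in a group are distinct powers of two, so group $g$ earns at most $8\lambda_g$. Hence $W^I\le Q(\mathbf 1)\le8$. □

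**Fractional budgets.** The budget in (2) counts the clients whose demand changes, as in [6]. No bound holds if it is replaced by the polyhedral budget $\sum_j|d_j-\bar d_j|/\tilde d_j\le\Gamma$. Take one open site of capacity 1, no transportation costs, $\Gamma=1$, and two clients with price 1, nominal demand 1 and deviation $\delta>0$. In every scenario of $U$, one client keeps its nominal demand, so $W=1$. The polyhedral budget allows both demands to equal $1+\delta/2$, and then nobody can be served.

## 4 Conclusion

In this paper, we measured the error made by reducing demand intervals to three levels in a two-stage robust FLP with all-or-nothing service and a bound on the number of deviating clients. The largest possible overstatement of the worst-case operating profit is exactly $\min\{2,1/(1-\delta)\}$, independently of the size of the network. Multiplying the setup costs by this factor makes the three-level model return designs which never lose money under interval demands, and no smaller factor does so in general. With arbitrary packing constraints, the worst ratio is logarithmic in the number of clients.

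The scenario in Theorem 2 is obtained from a fixed point. Corollary 1 does not require computing it, and we leave open whether it can be found in polynomial time.
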